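\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Wide Predictors Are Necessary for Online Multiclass Classification using Partial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Wide Predictors Are Necessary for Partial Labels}
\institute{}
\maketitle

\begin{abstract}
In this paper, we prove lower bounds for online learning from max linearly separable partial labels. Let $D=R^2/\gamma^2$, where $R$ bounds the instances and $\gamma$ is the margin, and let $c$ be the size of the candidate sets. A predictor has width $r$ if it is an arbitrary function of $r$ linear forms. We show that, with only $O(\log D)$ classes, every deterministic learner of width up to order $\sqrt D/\log^2D$ can be forced to make $\exp(\Omega(D/\log^3D))$ mistakes, even with unlimited time and memory. The exponent is optimal up to logarithmic factors, because we also show that the best mistake bound for linear classifiers is $c^{\Theta(D)}$. For every $c\ge2$, a polynomial mistake bound requires width $\Omega(D/\log D)$, and width $O(cD\log c)$ suffices. Thus, the $O(D)$ mistake bound of Avg Perceptron has no counterpart for Max Perceptron, or for any deterministic replacement of moderate width.
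\end{abstract}

\section{Introduction}
In learning with partial labels, each instance comes with a set of candidate labels, one of which is correct. A linear classifier can be fitted to such data by asking that the average score of the candidates exceed every other score \cite{Cour}. Alternatively, one asks this only of the best candidate \cite{Nguyen}. The second requirement is the one that follows from ordinary linear separability of the true labels.

Bhattacharjee and Manwani \cite{BM} turned both requirements into online algorithms. They defined average and max linear separability, and proved a Perceptron-type mistake bound under the former. They left the analysis of their Max Perceptron and Max Pegasos open. One may hope to get a similar bound under max separability, perhaps after changing the update rule, keeping several weight vectors per class, or adding a small hidden layer. We show that all such attempts fail.

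Online learning with set-valued feedback has been characterized for general hypothesis classes by Raman et al. \cite{Raman}, and related feedback models are studied in \cite{Pour,Shao}. In the closely related bandit setting, Daniely and Helbertal \cite{DH} obtain $\widetilde O(KR^2/\gamma^2)$ mistakes for $K$ classes using unrestricted predictors. For restricted predictors, the standard lower bound method is Angluin's approximate fingerprints \cite{Angluin}, which we also follow. Hanneke et al. \cite{HLM} characterize the binary case through the Littlestone dimension and the dual Helly number, and show that large enough majority votes are nearly optimal. Maass and Tur\'an \cite{MT} show that proper learning of an intersection of two halfplanes on an $n\times n$ grid needs $\Omega(n)$ mistakes.

Other obstacles are computational. It is NP-hard to fit a linear classifier to a mixture of exact and complementary labels \cite{Beygelzimer}. Unless $\mathrm{NP}=\mathrm{RP}$, an intersection of two halfspaces cannot be learned efficiently by a function of constantly many halfspaces \cite{KS}. Under the exponential time hypothesis, finding a separating polyhedron with the fewest faces takes time exponential in $1/\gamma^2$ \cite{Gottlieb}. These results do not restrict a learner with unlimited time. We are not aware of an earlier exponential mistake lower bound under a margin that holds for arbitrary functions of polynomially many linear forms.

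Writing $D=R^2/\gamma^2$ and $c$ for the candidate set size, we make the following contributions.
\begin{enumerate}
\item We construct sequences that force $\exp(\Omega(D/r))$ mistakes on any deterministic learner of width $r$, already with three classes. Our main result strengthens this to $\exp(\Omega(D/(c^3r^{2/c})))$ for even $c$ and $r\le\sqrt D/(55c^2)$. For $c$ of order $\log D$, the bound no longer decays with the width.
\item We show that the optimal mistake bound for deterministic learners that maintain a weight matrix is $c^{\Theta(D)}$, once $D/c$ exceeds an absolute constant.
\item We use a branching version of Max Perceptron to show in which regimes these lower bounds are tight.
\end{enumerate}

\section{Online Classification Using Predictors of Bounded Width}
The labels are $[K]=\{1,\ldots,K\}$. At trial $t$, the learner holds a predictor $h^t:\mathbb R^d\to[K]$, determined by the earlier examples. It receives $\bx^t$, predicts $h^t(\bx^t)$, and then sees the candidate set $Y^t$. As in \cite{BM}, it makes a mistake only if $h^t(\bx^t)\notin Y^t$. Our lower bounds therefore also hold for mistakes on the true label. Throughout, $|Y^t|=c$ and $2\le c<K$.

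For a matrix $W\in\mathbb R^{d\times K}$ with columns $\bw_i$ and Frobenius norm $\|W\|$, put
\[
\Delta(W,\bx,Y)=\max_{i\in Y}\bw_i\cdot\bx-\max_{j\notin Y}\bw_j\cdot\bx .
\]
The max prediction hinge loss of \cite{Nguyen,BM} is $[1-\Delta]_+$.

\begin{definition}[Max Linear Separability \cite{BM}]
Let $0<\gamma\le R$ and $D=R^2/\gamma^2$. A sequence of examples is \emph{$D$-separable} if there is a $W^*$ with $\|W^*\|\le1$ such that $\|\bx^t\|\le R$ and $\Delta(W^*,\bx^t,Y^t)\ge\gamma$ for all $t$.
\end{definition}

\begin{definition}[Width]
A learner has \emph{width} $r$ if each of its predictors has the form $h^t(\bx)=g^t(\Lambda^t\bx)$, where $\Lambda^t\in\mathbb R^{r\times d}$ and $g^t:\mathbb R^r\to[K]$ is arbitrary. It is \emph{linear} if $h^t(\bx)=\argmax_i\bw_i^t\cdot\bx$, with ties broken by a fixed order.
\end{definition}
A linear learner has width $K-1$, and all four algorithms of \cite{BM} are linear. A vote of $q$ linear classifiers has width at most $qK$, as does a model with $q$ weight vectors per class. A network whose input feeds only into $r$ first-layer units has width $r$, whatever its other layers are.

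The learner knows $K,c,d,R,\gamma$. It may remember all past examples and choose $\Lambda^t$ and $g^t$ afresh in every trial. Learners are deterministic unless stated otherwise.

Rescaling the instances affects neither width nor linearity. For a lower bound, it is thus enough to use instances of norm at most a fixed $R_0$, and to find a matrix $W$ with margin $\theta$ and $R_0^2\|W\|^2/\theta^2\le D$. We write $\bdel_1,\ldots,\bdel_K$ for the standard basis of $\mathbb R^K$.

\section{Hard Sequences using Partial Labels}
In this section, we describe the adversary. In each trial it finds a vector $\bx$ with $\Lambda^t\bx=0$, so that the learner cannot tell a fixed instance $\be_0$ from $\be_0+\bx$. Yet almost every matrix in a fixed family gives these two instances different labels, with a margin.

Consider a hidden vector $\bu\in\{\pm1/\sqrt n\}^n$, and let $\by$ be $\sqrt n$ times a coordinate vector, so that $|\bu\cdot\by|=1$. The learner sees only a projection $\bv$ of $\by$, whose squared norm is at most $r$ on average over the coordinate. The unseen part $\by-\bv$ has a large score unless $|\bu\cdot\bv|$ is close to $1$. For random $\bu$, this has probability $\exp(-\Omega(n/r))$.

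Using $k$ independent hidden vectors multiplies this exponent only by $k$. The main idea is to reuse the parts that the learner does see. If both $|\bu_1\cdot\bv_1|$ and $|\bu_2\cdot\bv_2|$ are close to $1$, then $\bv_1\otimes\bv_2$ has a large score against $\bu_1\otimes\bu_2$. This vector may have squared norm $r^2$, but the learner again sees squared norm at most $r$ on average. We put the unseen part in the instance, multiply the seen part by $\bv_3$, and continue. The alternation of products and projections resembles tensor-train truncation \cite{Oseledets}, with the learner supplying the projections. In the end, the instance fails only if a form of degree $k$ is large, and the coefficients of this form have squared norm $O(r)$ rather than $r^k$.

Formally, fix integers $k,n\ge1$. The instance space is the orthogonal direct sum
\begin{equation}\label{space}
\mathbb R\be_0\oplus A_1\oplus\cdots\oplus A_k\oplus B_2\oplus\cdots\oplus B_k,
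\qquad A_j=\mathbb R^n,\quad B_j=(\mathbb R^n)^{\otimes j}.
\end{equation}
Given $\Lambda$, let $P_j$ be the orthogonal projection of $A_j$ with kernel $A_j\cap\ker\Lambda$. Let $Q_j$ be the orthogonal projection of $B_j$ with kernel $B_j\cap\ker\Lambda$. Each has rank at most $r$. For indices $i_1,\ldots,i_k\in[n]$, define
\begin{equation}\label{vectors}
\by_j=\sqrt n\,\be_{i_j}\in A_j,\quad \bv_j=P_j\by_j,\quad
\bz_1=\bv_1,\quad \bz_j=Q_j(\bz_{j-1}\otimes\bv_j).
\end{equation}
We show in Appendix~\ref{proof1} that the indices can be chosen so that
\begin{equation}\label{short}
\|\bz_k\|^2\le2r\qquad\text{and}\qquad
\sum_{j=2}^k\|\bz_{j-1}\otimes\bv_j\|^2\le2(k-1)r^2 .
\end{equation}
Taking the first such choice in lexicographic order, we put
\begin{equation}\label{hidden}
\bx(\Lambda)=\sum_{j=1}^k\underbrace{(\by_j-\bv_j)}_{\in A_j}
+\sum_{j=2}^k\underbrace{(\bz_{j-1}\otimes\bv_j-\bz_j)}_{\in B_j}.
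\end{equation}
Algorithm~\ref{adversary} gives the resulting adversary.

\begin{algorithm}
\caption{Tensor Adversary}\label{adversary}
\begin{algorithmic}
\FOR{$t=1$ to $T$}
\STATE Compute the learner's predictor $h^t=g^t\circ\Lambda^t$ and set $\hat y=h^t(\be_0)$
\IF{$\hat y\in[c]$}
\STATE Present $\bx^t=\be_0$ with $Y^t=[c+1]\setminus\{\hat y\}$
\ELSE
\STATE Present $\bx^t=\be_0+\bx(\Lambda^t)$ with $Y^t=[c]$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bound Analysis}
\begin{theorem}[Lower Bound for Learners of Width $r$]\label{main}
Let $k,r\ge1$ be integers with $2k\le c<K$. Suppose that
\[
n:=\left\lfloor\frac{D}{1100k^4}\right\rfloor\ \ge\ 44\,r^{\min\{k,2\}}
\qquad\text{and}\qquad d\ge1+kn+\sum_{j=2}^kn^j .
\]
Then for every learner of width $r$ and every positive integer
\[
T<\exp\left(\frac{kn}{44\,r^{1/k}}\right),
\]
there is a $D$-separable sequence of length $T$ on which the learner makes a mistake in every trial.
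\end{theorem}
Appendix~\ref{proof1} contains the proof. The case $k=1$ applies to all $K>c\ge2$ and forces $\exp(\Omega(D/r))$ mistakes in dimension $O(D)$. Hence, a mistake bound polynomial in $D$ requires width $\Omega(D/\log D)$. Larger candidate sets weaken the effect of width. For $r$ up to a constant times $\sqrt D$, the exponent is $\Omega(D/\sqrt r)$ with four candidates and $\Omega(D/r^{1/3})$ with six. With logarithmically many candidates, we get the following.

\begin{corollary}\label{plateau}
Let $k=\lceil\ln D\rceil$ and $2k\le c<K$, with $D$ sufficiently large. In dimension $D^{O(\log D)}$, every learner of width $r\le\sqrt D/(220k^2)$ can be forced to make $\exp(\Omega(D/\log^3D))$ mistakes on a $D$-separable sequence.
\end{corollary}
Indeed, $220^2=44\cdot1100$ gives $n\ge44r^2$, and $r^{1/k}\le\sqrt e$.

For linear learners, a different construction gives the correct dependence of the exponent on both $c$ and $D$, for any number of classes.

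\begin{theorem}[Lower Bound for Linear Learners]\label{linear}
Let $K>c$. In sufficiently large dimension, every linear learner can be forced to make $T$ mistakes on a $D$-separable sequence in each of the following cases.
\begin{enumerate}
\item[(a)] $c\ge3$, $m:=\lfloor D/108\rfloor-c\ge1$ and $T\le(c-1)^m$.
\item[(b)] $c=2$, $n:=\lfloor D/1100\rfloor\ge132$ and $T<\exp(n/132)$.
\end{enumerate}
\end{theorem}
Appendix~\ref{proof2} contains the proof. Once $D/c$ exceeds an absolute constant, the bound is $c^{\Omega(D)}$. It applies to Max Perceptron and Max Pegasos with any step sizes, regularization and fixed initialization. In contrast, the bound of \cite{BM} under average separability is at most $4D$ when $R=1$, and it decreases with $c$.

\section{Branching Max Perceptron Using Partial Labels}
We now turn to upper bounds, taking $R=1$. Max Perceptron promotes its highest-scoring candidate, which may be the wrong one. Algorithm~\ref{branch} instead tries every candidate. Splitting a learner into weighted copies is a technique of Auer and Long \cite{AL}, and sparse majority votes are used for online learning in \cite{HLM}. We adapt these ideas to measure the tightness of Theorems~\ref{main} and~\ref{linear}.

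A \emph{node} is a matrix $W$ together with a depth $s$. Its weight is $(2c)^{-s}$, and it votes for $\argmax_i\bw_i\cdot\bx$. An example $(\bx,Y)$ \emph{violates} the node if $\Delta(W,\bx,Y)<1$. To \emph{split} a violated node, we remove it and, if $s<\lfloor4D\rfloor$, insert the $c$ children
\[
W+\bx(\bdel_i-\bdel_j)^\top,\qquad i\in Y,\quad j=\argmax_{l\notin Y}\bw_l\cdot\bx ,
\]
each with depth $s+1$.

\begin{algorithm}
\caption{Branching Max Perceptron, with rule (a), (b) or (c)}\label{branch}
\begin{algorithmic}
\STATE Start with a pool containing the node $W=0$ at depth $0$
\FOR{$t=1$ to $T$}
\STATE (a) Let $h^t$ be the vote of the newest node in the pool
\STATE (b) Let $h^t$ be the weighted plurality vote of the pool
\STATE (c) Let $h^t$ be the plurality vote of $(c+1)q$ nodes, chosen as in Appendix~\ref{proof3}
\STATE Receive $\bx^t$, predict $h^t(\bx^t)$, and receive $Y^t$
\IF{$h^t(\bx^t)\notin Y^t$}
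\STATE Under (a), split the node that voted; under (b) or (c), split all violated nodes
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mistake Bound Analysis}
\begin{theorem}[Mistake Bounds for Branching Max Perceptron]\label{upper}
Let $N=8(c+1)D\ln(2c)$. The following hold on every $D$-separable sequence.
\begin{enumerate}
\item[(a)] Rule (a) is linear and makes at most $2c^{4D}$ mistakes.
\item[(b)] Rule (b) has width at most $N$ and makes at most $N$ mistakes.
\item[(c)] For every integer $q\ge1$, rule (c) has width at most $(c+1)qK$ and makes at most $3N\big(K^c(25\sqrt D)^d\big)^{1/q}$ mistakes.
\end{enumerate}
\end{theorem}
Appendix~\ref{proof3} contains the proof. Part (a) and Theorem~\ref{linear} give the optimal bound $c^{\Theta(D)}$ for linear learners. Part (a) also shows that Corollary~\ref{plateau} is nearly tight. In its setting, the logarithm of the optimal mistake bound lies between $\Omega(D/\log^3D)$ and $O(D\log c)$ for \emph{every} width from $K-1$ to $\sqrt D/(220k^2)$. Extra width in this range gains at most logarithmic factors in the exponent.

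By part (b), the least width that permits a polynomial mistake bound is $\widetilde\Theta(D)$ whenever $c$ is at most polylogarithmic in $D$. For fixed $K$, $d=O(D)$ and $(c+1)K\le r\le D$, part (c) gives the exponent $O(D\log D/r)$. So the case $k=1$ of Theorem~\ref{main} is tight in its own dimension, up to a factor $\log D$ in the exponent. Part (c) also shows that Corollary~\ref{plateau} fails in dimension $O(D)$ when $K=O(\log D)$.

\begin{remark}
Randomizing only the predicted label does not avoid Theorem~\ref{main}. Suppose that $\Lambda^t$ and $g^t$ are determined by past examples, and that $g^t$ outputs a distribution on labels. Every label is missed by one of the $c+1$ subsets of $[c+1]$ of size $c$, so one of these sets has mistake probability at least $1/(c+1)$. Present it with $\be_0$ if it contains $c+1$, and with $\be_0+\bx(\Lambda^t)$ otherwise. The same proof gives at least $T/(c+1)$ expected mistakes.

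Drawing the weight matrix itself at random, hidden from the adversary, does avoid the lower bounds. Appendix~\ref{proof3} gives $O(D\log c)$ expected mistakes in that model.
\end{remark}

\section{Conclusion}
We showed that max linear separability behaves very differently from average linear separability. Deterministic linear learners need $c^{\Theta(D)}$ mistakes. With logarithmically many candidates, arbitrary predictors of width almost $\sqrt D$ do essentially no better, and a polynomial mistake bound needs width almost $D$. We have not determined the exponent in unrestricted dimension for widths between $\sqrt D$ and $D$, nor for constant $c$ and growing width. In particular, it is open whether Corollary~\ref{plateau} extends beyond width $\sqrt D$.

\appendix
\section{Proof of Theorem~\ref{main}}\label{proof1}
We use Bonami's hypercontractive inequality \cite[Theorem 9.21]{OD}. It states that if $f$ is a real multilinear polynomial of degree at most $k$ in independent uniform signs, then for every real $p\ge2$,
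\begin{equation}\label{bonami}
\E|f|^p\le\big((p-1)^k\,\E f^2\big)^{p/2}.
\end{equation}
We work in the space (\ref{space}) and leave any further coordinates unused.

\begin{lemma}\label{lem-short}
For every $\Lambda$ of rank at most $r$, some indices satisfy Eq.~(\ref{short}). Moreover, $\Lambda\bx(\Lambda)=0$ and $\|\be_0+\bx(\Lambda)\|^2\le\frac{47}{44}kn$.
\end{lemma}
\begin{proof}
Choose $i_1,\ldots,i_k$ independently and uniformly. Then $\E[\by_j\by_j^\top]=I$, so $\E[\bv_j\bv_j^\top]=P_j$ and $\E\|\bv_j\|^2\le r$. Let $\Sigma_j=\E[\bz_j\bz_j^\top]$, so that $\Sigma_1=P_1\preceq I$. Suppose that $\Sigma_{j-1}\preceq I$. Since $\bz_{j-1}$ and $\bv_j$ are independent,
\[
\Sigma_j=Q_j(\Sigma_{j-1}\otimes P_j)Q_j\preceq Q_j\preceq I .
\]
Taking traces gives $\E\|\bz_j\|^2\le r$ for every $j$. By independence again, $\E\|\bz_{j-1}\otimes\bv_j\|^2\le r^2$. Thus,
\[
\frac{\|\bz_k\|^2}{r}+\frac1{(k-1)r^2}\sum_{j=2}^k\|\bz_{j-1}\otimes\bv_j\|^2
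\]
has mean at most $2$, where the second term is omitted if $k=1$. Any indices for which it is at most $2$ satisfy Eq.~(\ref{short}).

The terms of Eq.~(\ref{hidden}) are $(I-P_j)\by_j$ and $(I-Q_j)(\bz_{j-1}\otimes\bv_j)$. They lie in $\ker\Lambda$ and in distinct summands of (\ref{space}). Hence,
\[
\|\be_0+\bx(\Lambda)\|^2\le1+kn+2(k-1)r^2\le\frac{kn}{44}+kn+\frac{2kn}{44}.
\]
Here we used $n\ge44$, and $n\ge44r^2$ when $k\ge2$.\qed
\end{proof}

Next, we define a random weight matrix that does not depend on the learner. Let $\bu_j\in A_j$, for $j\in[k]$, be independent and uniform on $\{\pm1/\sqrt n\}^n$. Put $\bphi_j=\bu_1\otimes\cdots\otimes\bu_j$, which we place in $B_j$ for $j\ge2$. Let $\theta=1/(16k)$, and give $W$ the columns
\begin{gather*}
(\bw_1,\ldots,\bw_{2k-1})=(\bu_1,\ldots,\bu_k,\bphi_2,\ldots,\bphi_k),\\
\bw_{2k}=-\sum_{i=1}^{2k-1}\bw_i,\qquad \bw_{c+1}=\theta\be_0 .
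\end{gather*}
All other columns are zero. The first $2k-1$ columns are orthonormal, so
\begin{equation}\label{normW}
\|W\|^2=2(2k-1)+\theta^2<4k .
\end{equation}

\begin{lemma}\label{lem-margin}
For every fixed $\Lambda$ of rank at most $r$,
\[
\Pr\big[\Delta(W,\be_0+\bx(\Lambda),[c])<\theta\big]\le\exp\left(-\frac{kn}{44\,r^{1/k}}\right).
\]
\end{lemma}
\begin{proof}
The vectors in Eq.~(\ref{vectors}) are now fixed, and only the $\bu_j$ are random. Put $a_j=\bu_j\cdot\bv_j$ and $b_j=\bphi_j\cdot\bz_j$, so that $b_1=a_1$. The scores of the first $2k-1$ labels on $\be_0+\bx(\Lambda)$ are
\[
\alpha_j=\bu_j\cdot\by_j-a_j\quad(1\le j\le k),\qquad
\beta_j=b_{j-1}a_j-b_j\quad(2\le j\le k).
\]
Let $S_j=\sum_{l=1}^j|\alpha_l|+\sum_{l=2}^j|\beta_l|$, and suppose that the margin is less than $\theta$.

We first show that $S_k<1/2$. Let $\mu$ be the largest of the first $2k$ scores. These scores sum to zero, so $\mu\ge0$. The largest score outside $[c]$ is $\theta$, so $\mu<2\theta$. Since $|s|=2[s]_+-s$, the quantity $S_k$ equals twice the sum of the positive parts of the first $2k-1$ scores, plus the score of label $2k$. Therefore,
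\[
S_k\le2(2k-1)\mu+\mu<8k\theta=\tfrac12 .
\]

We next show by induction that $|b_j|\ge1-S_j$. As $|\bu_j\cdot\by_j|=1$, we have $|a_j|\ge1-|\alpha_j|>0$. This gives the case $j=1$. For $j\ge2$,
\[
|b_j|\ge|b_{j-1}||a_j|-|\beta_j|\ge(1-S_{j-1})(1-|\alpha_j|)-|\beta_j|\ge1-S_j .
\]
Thus, a margin less than $\theta$ implies $|b_k|\ge1/2$.

Finally, $b_k$ is a multilinear polynomial of degree $k$ in the $kn$ signs. Its coefficients are the entries of $n^{-k/2}\bz_k$, so $\E b_k^2\le2r/n^k$ by Eq.~(\ref{short}). Take
\[
p=\frac{n}{e\,(8r)^{1/k}}\ge\frac{n}{8er}\ge\frac{44}{8e}>2 .
\]
Markov's inequality and Eq.~(\ref{bonami}) give
\[
\Pr\big[|b_k|\ge\tfrac12\big]\le2^p\,\E|b_k|^p
\le\big(8r\,(p/n)^k\big)^{p/2}=e^{-kp/2}.
\]
The lemma follows because $2e\cdot8^{1/k}\le16e<44$.\qed
\end{proof}

We now run Algorithm~\ref{adversary} for $T$ trials. By Lemma~\ref{lem-short}, the learner predicts $\hat y$ on both $\be_0$ and $\be_0+\bx(\Lambda^t)$. In either branch, $Y^t$ has size $c$ and omits $\hat y$. So every trial is a mistake.

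The resulting sequence is determined by the learner alone, and is independent of $W$. Every example of the first branch has margin exactly $\theta$ under $W$, because its candidate set contains $c+1$. By Lemma~\ref{lem-margin}, the probability that some example of the second branch has margin less than $\theta$ is at most $T\exp(-kn/(44r^{1/k}))<1$. Hence, some $W$ has margin at least $\theta$ on the whole sequence. With $R_0^2=\frac{47}{44}kn$, Eq.~(\ref{normW}) gives
\[
\frac{R_0^2\|W\|^2}{\theta^2}\le\frac{47}{44}kn\cdot4k\cdot256k^2\le1100k^4n\le D .
\]
After rescaling, the sequence is $D$-separable.\qed

\section{Proof of Theorem~\ref{linear}}\label{proof2}
\paragraph{Part (a).}
We encode a tree that cannot be colored from given lists, a standard example in list coloring \cite{ERT}. Representing an edge by the sum of its endpoints follows coloring reductions such as that of \cite{Gottlieb}. The additional point is that, once any leaf is dropped, a coloring is obtained by changing a fixed default along a single path. This keeps the norm small although the tree is exponentially large.

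Take the rooted tree whose leaves are all at depth $m$ and whose other vertices all have degree $c$. It has $c(c-1)^{m-1}>T$ leaves. Color its edges with $[c]$ so that edges sharing a vertex have different colors. Let $\kappa(v)$ be the color of the edge from $v$ to its parent, with $\kappa(\text{root})=1$. Take orthonormal vectors $\ba_1,\ldots,\ba_c$ and $\be_v$, one for each vertex $v$. Put $\bx_v=\ba_{\kappa(v)}+\be_v$. We assign lists of labels to instances as follows.
\begin{itemize}
\item For each vertex $v$, the list of $\bx_v$ is the set of colors of the edges at $v$.
\item For each edge $vv'$, the list of $\bx_v+\bx_{v'}$ is $\{c+1\}$.
\end{itemize}
All these instances have squared norm at most $6$.

No linear classifier $h$ respects all the lists. Otherwise, let each vertex $v$ select its incident edge of color $h(\bx_v)$. A tree has more vertices than edges, so some edge $vv'$ is selected twice, and $h(\bx_v)=h(\bx_{v'})\in[c]$. Each decision region of $h$ is defined by homogeneous linear inequalities, strict or weak, so it is closed under addition. Thus $h(\bx_v+\bx_{v'})\in[c]$, a contradiction.

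In each trial, the adversary presents an instance on which the prediction is outside the list. It enlarges the list to a set of size $c$ that omits the prediction, which is possible since $c<K$. Every trial is then a mistake.

After $T$ trials, there is a leaf $\ell$ such that $\bx_\ell$ has not been presented. For $v\ne\ell$, let $\chi(v)$ be the color of the first edge on the path from $v$ to $\ell$. Suppose that $v,v'\ne\ell$ are adjacent, with $v'$ closer to $\ell$. Then $\chi(v)$ and $\chi(v')$ are the colors of two different edges at $v'$, so they differ. Also, $\chi(v)=\kappa(v)$ unless $v$ lies on the path from the root to $\ell$. With the convention $\bdel_{\chi(\ell)}=0$, define $W$ by
\[
W^\top\ba_j=3\bdel_j+2\bdel_{c+1},\qquad
W^\top\be_v=3\bdel_{\chi(v)}-3\bdel_{\kappa(v)} .
\]
The score vectors are
\[
W^\top\bx_v=3\bdel_{\chi(v)}+2\bdel_{c+1},\qquad
W^\top(\bx_v+\bx_{v'})=3\bdel_{\chi(v)}+3\bdel_{\chi(v')}+4\bdel_{c+1}.
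\]
On every instance except $\bx_\ell$, a label in the list beats all other labels by at least $1$. So $W$ has margin at least $1$ on the sequence. Moreover, $\|W\|^2\le13c+18m+9$, and hence $6\|W\|^2\le108(c+m)\le D$.

\paragraph{Part (b).}
Use Appendix~\ref{proof1} with $k=1$, $r=3$ and $\Lambda^t\bx=(\bw_1^t\cdot\bx,\bw_2^t\cdot\bx,\bw_3^t\cdot\bx)$. If $h^t(\be_0)\ne3$, present $\be_0$ with a pair of labels that contains $3$ and omits $h^t(\be_0)$. Otherwise, present $\be_0+\bx(\Lambda^t)$ with $Y^t=\{1,2\}$. The learner's first three scores on this instance are the same as on $\be_0$. Label $3$ is therefore still preferred to labels $1$ and $2$, and the prediction is outside $Y^t$. Every trial is a mistake, and separability follows from the same union bound.\qed

\section{Proof of Theorem~\ref{upper}}\label{proof3}
Let $m=\lfloor4D\rfloor$, and recall that $R=1$ and $\gamma=D^{-1/2}$. If $(\bx,Y)$ violates $W$, each potential child $W'$ satisfies
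\[
\|W'\|^2=\|W\|^2+2(\bw_i-\bw_j)\cdot\bx+2\|\bx\|^2\le\|W\|^2+4 .
\]
So a node of depth $s$ has norm at most $2\sqrt s$.

Call a node of depth $s$ \emph{good} if $W\cdot W^*\ge\gamma s$, where the product is the Frobenius inner product. The initial node is good. When a good node is split, the potential child with $i=\argmax_{l\in Y}\bw_l^*\cdot\bx$ satisfies
\[
\gamma(s+1)\le W'\cdot W^*\le2\sqrt{s+1}.
\]
Hence $s+1\le m$, so this child is inserted and is good. The pool therefore always contains a good node, and its total weight is at least $(2c)^{-m}$.

Splitting replaces a node by children with at most half its weight in total. Let $\varepsilon_t$ be the fraction of the pool's weight that is split in trial $t$. Then $(2c)^{-m}\le\prod_t(1-\varepsilon_t/2)$, which gives
\begin{equation}\label{budget}
\sum_t\varepsilon_t\le2m\ln(2c)\le8D\ln(2c).
\end{equation}

We use two more facts. First, a node that votes outside $Y$ has $\Delta\le0$ and is violated. Second, if a plurality winner lies outside $Y$, then at least a $1/(c+1)$ fraction of the vote lies outside $Y$. This is because none of the $c$ candidates gets more votes than the winner.

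\paragraph{Rule (a).}
Each mistake removes a different node of a $c$-ary tree of depth at most $m$. Such a tree has at most $2c^m$ nodes.

\paragraph{Rule (b).}
Each mistake has $\varepsilon_t\ge1/(c+1)$, so Eq.~(\ref{budget}) allows at most $N$ mistakes. Every column of every node lies in the span of the instances on which mistakes were made. The predictor thus depends on $\bx$ through at most $N$ linear forms.

\paragraph{Rule (c).}
By the standard volume bound, the unit ball has a $1/(12\sqrt D)$-net of size at most $(1+24\sqrt D)^d\le(25\sqrt D)^d$. Every node has $\|W\|\le4\sqrt D$, and $\Delta(W,\cdot,Y)$ is $\sqrt2\|W\|$-Lipschitz. So moving an instance to its nearest net point changes $\Delta$ by less than $1/2$.

For a net point $\bx'$ and a candidate set $Y$, let $V(\bx',Y)$ be the set of nodes in the current pool with $\Delta(W,\bx',Y)<1/2$. There are at most $\Gamma=K^c(25\sqrt D)^d$ such sets. Call one \emph{light} if its fraction of the pool's weight is less than
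\[
\varepsilon=\frac{\Gamma^{-1/q}}{3(c+1)} .
\]
Draw $(c+1)q$ nodes independently, with probabilities proportional to their weights. A given light set receives at least $q$ of the draws with probability at most
\[
\binom{(c+1)q}{q}\varepsilon^q\le\big(e(c+1)\varepsilon\big)^q<\frac1\Gamma .
\]
Hence, some tuple of $(c+1)q$ nodes has fewer than $q$ entries in every light set. Rule (c) uses the first such tuple in a fixed order. This choice is deterministic and does not depend on $\bx^t$.

Suppose that this committee makes a mistake on $(\bx^t,Y^t)$, and let $\bx'$ be the net point nearest to $\bx^t$. At least $q$ entries vote outside $Y^t$, and all of them lie in $V(\bx',Y^t)$. So this set is not light. Each of its nodes has $\Delta(W,\bx^t,Y^t)<1$ and is split. Thus $\varepsilon_t\ge\varepsilon$, and Eq.~(\ref{budget}) allows at most $8D\ln(2c)/\varepsilon=3N\Gamma^{1/q}$ mistakes.\qed

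\medskip
For the randomized learner mentioned in the remark, predict with one node drawn by weight, and split all violated nodes in every trial. On a fixed sequence, the mistake probability in trial $t$ is at most $\varepsilon_t$. By Eq.~(\ref{budget}), the expected number of mistakes is at most $8D\ln(2c)$.

\end{document}
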